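\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}

\title{The Value of the Team vs Team Target Defense Game with Point Capture: A Sharp Price of Decomposition and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a planar game in which $N$ attackers of top speed $\nu<1$ approach a point target guarded by $M\ge N$ defenders of top speed one. An attacker and a defender that meet at a point are both removed, so an attacker may sacrifice itself to free a teammate. The payoff is the closest approach of any attacker to the target. The standard approximation assigns one defender to each attacker and predicts a payoff $\Phi$. We analyze the full game, with nonanticipative defender strategies, sampled attacker strategies and no commitment to an assignment. We prove that it has a value $V$, that sacrificial interception does not change this value, and that $\Phi\le V\le\Phi/\sqrt{1-\nu^2}$. The factor is best possible for all team sizes with $M\ge2$. For fixed $\nu$ and $\varepsilon$, the value and strategies for both teams can be computed to within a factor $1+\varepsilon$ in time polynomial in the number of agents. Splitting the game at the start cannot give such accuracy: for every $N\ge2$ there is an $N$-vs-$N$ state in which every partition into smaller independent games loses a factor of at least $1+\nu^2(1-\nu)/200$.
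\end{abstract}

\section{Introduction}
\noindent Guarding a target against an intruder is one of the founding problems of differential game theory \cite{Isaacs}. With one attacker and faster defenders, it has a geometric solution in terms of Apollonius circles \cite{Petrosyan,Dorothy}. With a team on each side, the dimension of the state grows with the number of agents, and the defenders must also decide during play who will capture whom.

Most work on team games therefore fixes these pairings through a matching. Pairwise outcomes give a guarantee for the defenders \cite{Chen}. If the defenders commit to their initial assignment, saddle points are available for border defense \cite{Garcia} and for a point target \cite{Agasti}. The value without commitment is left open in \cite{Garcia}. Small coalitions suffice against a single attacker, and they too can be matched to attackers \cite{Yan,Helly}. The approximation ratio in \cite{Yan} refers to the best such matching and not to the value of the game. For defenders confined to a perimeter, \cite{Shishika} obtains the value on a class of initial states by using assignments that change during play.

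Das et al.\ \cite{Das} exposed a further difficulty. If any contact removes both agents, one attacker can intercept the defender assigned to another. They showed in the two-vs-two game that this can turn a predicted defender win into a loss, and they called for the true equilibrium of team games. In their model it is therefore unclear whether the assignment payoff bounds the value from either side. We address this question for teams of any size. Throughout, the plane has no obstacles, capture means coincidence, teammates have equal speeds, and the defenders are strictly faster.

\subsubsection*{Statement of contributions} For the strategy classes of Section II, we prove that:
(i) the assignment payoff $\Phi$ and the value $V$ satisfy $\Phi\le V\le\Phi/\sqrt{1-\nu^2}$, where the factor is sharp whenever there are at least two defenders, and the game of kind is decided by sorting distances (Theorem~\ref{thm:price}, Corollary~\ref{cor:kind});
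(ii) the value exists, and is the same whether or not attackers can intercept defenders (Theorem~\ref{thm:value});
(iii) for a fixed speed ratio and relative accuracy, the value and near-optimal strategies can be computed in time polynomial in the team sizes, though with a very large exponent (Theorem~\ref{thm:ptas}); and
(iv) there are arbitrarily large games in which every fixed partition into smaller games loses a constant factor (Theorem~\ref{thm:relay}).

\subsubsection*{Organization of the paper} Section II defines the game, and Section III recalls the assignment-based solution. Section IV proves the four results. Section V evaluates two examples, including that of \cite{Das}, and Section VI concludes.

\section{Problem Formulation}
\subsection{Notations}
\noindent We write $\|x\|$ for the Euclidean norm on $\mathbb R^2$ and $x\cdot y$ for the inner product. The target is the origin, and $K$ is the closed unit disk centered there. The speed ratio is $\nu\in(0,1)$, and
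\[
\kappa\triangleq 1/\sqrt{1-\nu^2}.
\]

\subsection{Problem Statement}
\noindent There are $N\ge1$ attackers $A_i$ and $M\ge N$ defenders $D_j$. Their paths $a_i(\cdot)$ and $d_j(\cdot)$ are Lipschitz, with
\begin{equation}
\|\dot a_i\|\le\nu,\qquad \|\dot d_j\|\le1 .
\end{equation}
No attacker starts at the position of a defender. When an active attacker and an active defender occupy the same point, both are removed, and we call this a capture. If several agents meet, as many pairs as possible are removed. Coincident teammates are interchangeable, so we let the defenders choose the labels of those pairs. Paths are specified for all $t\ge0$, but a removed agent takes no further part in captures or in the payoff.

Let $t_f^{A_i}\le\infty$ be the capture time of $A_i$. The attackers minimize, and the defenders maximize,
\begin{equation}\label{eq:payoff}
J=\min_i\ \inf_{0\le t\le t_f^{A_i}}\|a_i(t)\| .
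\end{equation}

A \emph{defender strategy} is a nonanticipative map \cite{EK}: the defenders' paths and choices on $[0,t]$ depend only on the attackers' paths on $[0,t]$. An \emph{attacker strategy} selects a period $h>0$ and, at each time $nh$, fixes the attackers' paths on $[nh,(n+1)h]$ as a function of the history. Each pair of strategies produces a unique play. The lower and upper values are
\[
V^-=\sup_{\rm def.}\ \inf_{\rm att.}J\ \le\ V^+=\inf_{\rm att.}\ \sup_{\rm def.}J ,
\]
and we write $V$ when they agree.

We also use the \emph{interception-free game}. It differs in one rule: a meeting is a capture only if the defenders choose to make it one.

\begin{remark}
In \cite{Das} an attacker is scored by its distance at capture. If an uncaptured attacker is scored by $\liminf_{t\to\infty}\|a_i(t)\|$, that payoff is at least \eqref{eq:payoff}. In each attack constructed below, the attacker that achieves the stated bound is captured or stops within that distance of the target. Our results thus hold for both payoffs. Unlike the state-feedback policies of \cite{Das}, our strategies may use memory.
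\end{remark}

\paragraph*{Gap in the Literature} Assignment-based solutions omit two kinds of teamwork. Attackers can remove defenders that were meant for someone else. Defenders can guard an attacker jointly and postpone the choice of which of them will be spent on it. These effects favor opposite teams, which leads to the following problems.

\begin{problem}
Determine how far, and in which direction, the value can differ from the assignment payoff.
\end{problem}
\begin{problem}
Determine whether the value can be approximated arbitrarily well at a cost polynomial in the team sizes, and whether decomposition into larger subgames achieves this.
\end{problem}

\section{Existing Solution}
\subsection{Solution of 1v1 Game}
\noindent For an attacker at $a$ and a defender at $d$, the Apollonius disk is
\[
\cA(a,d)=\{x:\|x-a\|\le\nu\|x-d\|\}.
\]
Its center is $(a-\nu^2d)/(1-\nu^2)$ and its radius is $\nu\|a-d\|/(1-\nu^2)$. Let $\phi(a,d)$ be its distance from the origin. All vectors $u,v$ satisfy
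\begin{equation}\label{eq:id}
\|u-\nu^2v\|^2-\nu^2\|u-v\|^2=(1-\nu^2)(\|u\|^2-\nu^2\|v\|^2).
\end{equation}
Hence, for $r>0$, we have $\phi(a,d)\ge r$ if and only if $F_r(a,d)\ge0$, where
\begin{equation}\label{eq:F}
F_r(a,d)\triangleq\|a\|^2-\nu^2\|d\|^2-2\nu r\|a-d\|-(1-\nu^2)r^2 .
\end{equation}
The triangle inequality also gives
\begin{equation}\label{eq:far}
\phi(a,d)\ge(\|a\|-\nu\|d\|)/(1+\nu).
\end{equation}

The next fact is the classical property of parallel pursuit \cite{Petrosyan}. We include its short proof.

\begin{lemma}\label{lem:1v1}
From positions $a$ and $d$, the defender has a nonanticipative strategy that meets the attacker within time $\|a-d\|/(1-\nu)$. Until then, the attacker remains in $\cA(a,d)$.
\end{lemma}
\begin{proof}
Assume $a\ne d$ and put $e=(a-d)/\|a-d\|$. If the attacker's velocity $u$ has component $u_\perp$ orthogonal to $e$, the defender uses the unit velocity $v=u_\perp+\sqrt{1-\|u_\perp\|^2}\,e$. The separation stays parallel to $e$ and decreases at rate $\|u-v\|\ge1-\nu$. By \eqref{eq:id}, $\|u-\nu^2v\|\le\nu\|u-v\|$. So the center of the current Apollonius disk moves no faster than its radius decreases. The disks are therefore nested, and each contains the attacker's current position.
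\end{proof}

\subsection{Linear Bottleneck Assignment}
\noindent Put $\phi_{ij}=\phi(a_i(0),d_j(0))$. The assignment payoff is
\begin{equation}\label{eq:Phi}
\Phi=\max_{\psi}\ \min_i\ \phi_{i\psi(i)},
\end{equation}
where $\psi$ ranges over injections from attackers to defenders. It can be computed in polynomial time \cite{Burkard}. In the nominal policy of \cite{Das}, each defender heads for the point of its assigned disk that is nearest the target, without regard to the other attackers.

\section{Main Results}
\noindent We first show that the defenders can avoid interception at an arbitrarily small cost. We then compare the value with $\Phi$, reduce the game to a finite one, and construct states that cannot be decomposed.

\subsection{Avoiding Interception}
\noindent Chernous'ko \cite{Chernousko} proved that a fast agent can avoid finitely many slow ones while staying near a prescribed motion. We need a version in which that motion is revealed during play. As in \cite{Abrahamsen}, the slow agents are added one at a time.

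\begin{lemma}\label{lem:shadow}
For all $T,\delta,\mu_0>0$ and $k\ge1$, there are $\mu>0$ and a nonanticipative rule with the following property. Given a $1$-Lipschitz path $y$ and $\nu$-Lipschitz paths $a_1,\dots,a_k$ with $\|a_i(0)-y(0)\|\ge\mu_0$, the rule produces a $1$-Lipschitz path $x$ with $x(0)=y(0)$ and
\[
\|x(t)-y(t)\|\le\delta,\qquad\|x(t)-a_i(t)\|\ge\mu
\]
for all $i$ and all $t\in[0,T]$.
\end{lemma}
\begin{proof}
Let $k=1$, $a=a_1$ and $h=\delta/2$. We first construct a path $\bar y$ with $\bar y(0)=y(0)$ and $\bar y((n+1)h)=y(nh)$ for $n\ge0$. The displacement required on $[nh,(n+1)h]$ is known at time $nh$ and has length at most $h$. It is therefore a sum of two vectors of length $h/2$, which $\bar y$ traverses at unit speed. On that interval,
\[
\|\bar y(t)-y(t)\|\le((n+1)h-t)+(t-nh)=h .
\]
At most $m=\lceil2T/h\rceil$ straight legs cover $[0,T]$.

Take $\mu\le\mu_0$, and consider a leg with unit velocity $e$ that begins with $\|x-a\|\ge\mu$. Until the leg ends, $x$ proceeds as follows.
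\begin{enumerate}
\item Move with velocity $e$ until $\|x-a\|=\mu$.
\item Keep $x=a+\mu w$, and turn the unit vector $w$ toward $e$ at angular speed $(1-\nu)/\mu$, until $w=e$.
\item Move with velocity $e$ for the rest of the leg.
\end{enumerate}
The speed in step 2 is at most $\nu+(1-\nu)=1$. In step 3, $(x-a)\cdot e$ increases from $\mu$. Hence $\|x-a\|\ge\mu$ throughout. The velocities of $x$ and $\bar y$ differ only in step 2, which lasts at most $\pi\mu/(1-\nu)$ per leg. So $\|x-\bar y\|\le2\pi m\mu/(1-\nu)$, which is at most $\delta/2$ for small $\mu$.

For $k>1$, apply the rule for $a_1,\dots,a_{k-1}$ with tolerance $\delta/2$, obtaining clearance $\mu'$. Then apply the one-attacker rule to the resulting path and $a_k$, with tolerance $\min\{\delta,\mu'\}/2$.
\end{proof}

A defender must also reach its own attacker, even when other attackers escort it closely.

\begin{lemma}\label{lem:transfer}
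Suppose that, in the interception-free game, the defenders can guarantee $J\ge r$ and capture all attackers by a fixed time $T$, against all attacker paths. Then for every $\varepsilon>0$ they can guarantee $J\ge r-\varepsilon$ in the original game, and capture all attackers.
\end{lemma}
\begin{proof}
Let $\delta=(1-\nu)\varepsilon/2$. The defenders simulate the given strategy on the attackers' paths. By Lemma~\ref{lem:shadow} with horizon $T+\varepsilon$, each defender stays within $\delta$ of its simulated position and avoids all $N$ attacker paths.

When the simulated $D_j$ captures $A_i$, the real $D_j$ begins a sequence of stages. Suppose a stage starts at time $t$, with $\ell=\|d_j(t)-a_i(t)\|>0$. The stage has duration $\ell$. During it, $D_j$ applies Lemma~\ref{lem:shadow} to the unit-speed segment from $d_j(t)$ to $a_i(t)$, with tolerance $(1-\nu)\ell/2$, again avoiding all $N$ paths. At the end it has positive distance from every attacker, and its distance from $A_i$ is at most
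\[
\nu\ell+(1-\nu)\ell/2=(1+\nu)\ell/2 .
\]
The first stage has $\ell\le\delta$, so the total duration is at most $2\delta/(1-\nu)=\varepsilon$. By continuity, $d_j=a_i$ at the limiting time.

Thus a defender touches no attacker until it reaches its own. Distinct defenders have distinct attackers, so the pairs removed are exactly those of the simulation. Each attacker remains active for at most $\varepsilon$ longer than in the simulation, and gains a distance of at most $\nu\varepsilon$.
\end{proof}

\subsection{The Price of 1v1 Decomposition}
\noindent The upper bound comes from an attack that does not need to know the assignment. In the \emph{radial attack}, every attacker runs straight to the target at full speed and stays there.

\begin{lemma}\label{lem:radial}
If $D_j$ captures $A_i$ at a point $x_i\ne0$ during the radial attack, then $\|x_i\|\le\kappa\phi_{ij}$.
\end{lemma}
\begin{proof}
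Write $a=a_i(0)$, $d=d_j(0)$ and $f(x)=\|x-a\|-\nu\|x-d\|$. The capture occurs at time $\|x_i-a\|/\nu$, so $f(x_i)\ge0$. Since $f(a)<0$, there is a point $x$ between $a$ and $x_i$ with $f(x)=0$. It satisfies $\|x\|\ge\|x_i\|$ and differs from $a$ and $d$.

An outer normal to $\cA(a,d)$ at $x$ is $n=\nabla f(x)=u-\nu w$, where $u=-x/\|x\|$ and $w$ is a unit vector. Put $\xi=u\cdot w$. Every $y\in\cA(a,d)$ satisfies $(y-x)\cdot n\le0$, and so
\[
\|y\|\,\|n\|\ge-y\cdot n\ge-x\cdot n=\|x\|(1-\nu\xi).
\]
Since $\|n\|^2=1-2\nu\xi+\nu^2$, we have
\[
(1-\nu\xi)^2-(1-\nu^2)\|n\|^2=\nu^2(\xi-\nu)^2\ge0 .
\]
Therefore $\|y\|\ge\|x\|/\kappa\ge\|x_i\|/\kappa$.
\end{proof}

\begin{theorem}[Sharp Price of Decomposition]\label{thm:price}
For all $M\ge N$ and every initial state,
\begin{equation}\label{eq:main}
\Phi\le V^-\le V^+\le\frac{\Phi}{\sqrt{1-\nu^2}} .
\end{equation}
For each $\nu\in(0,1)$ and each $M\ge\max\{N,2\}$, the supremum of $V^-/\Phi$ over initial states with $\Phi>0$ equals $1/\sqrt{1-\nu^2}$.
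\end{theorem}
\begin{proof}
In the interception-free game, applying Lemma~\ref{lem:1v1} to each pair of an optimal assignment guarantees $J\ge\Phi$ in bounded time. Lemma~\ref{lem:transfer} then gives $V^-\ge\Phi$.

If the radial attack yields $J>0$, then all attackers are captured away from the origin, and the captures define an injection $\psi$. By Lemma~\ref{lem:radial}, $J\le\kappa\min_i\phi_{i\psi(i)}\le\kappa\Phi$. This proves \eqref{eq:main}.

For sharpness, take $L>0$ and place $A_1$, $D_1$, $D_2$ at
\begin{equation}\label{eq:sharp}
a=(1+\nu L,0),\qquad d_\pm=a\pm\bigl(0,L\sqrt{1-\nu^2}\bigr).
\end{equation}
Place any other defenders so far away that $\phi_{1j}=0$. In the interception-free game, let $D_1$ and $D_2$ both apply Lemma~\ref{lem:1v1} to $A_1$ until one of them captures it. Meanwhile the position $x$ of $A_1$ lies in both Apollonius disks. Squaring and averaging the two defining inequalities gives
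\[
\|x-a\|^2\le\nu^2\bigl(\|x-a\|^2+L^2(1-\nu^2)\bigr).
\]
Thus $\|x-a\|\le\nu L$, and $\|x\|\ge1$. This capture takes bounded time and leaves $M-1\ge N-1$ defenders. If the other attackers start far enough away, \eqref{eq:far} and Lemma~\ref{lem:1v1} allow these defenders to capture them while keeping them outside $K$. So $V^-\ge1$ by Lemma~\ref{lem:transfer}, and $\Phi>0$ by \eqref{eq:main}. On the other hand,
\[
F_r(a,d_\pm)=(1-\nu^2)(1+2\nu L-r^2)-2\nu rL\sqrt{1-\nu^2}.
\]
For any $r>1/\kappa$ this is negative when $L$ is large. Then $\Phi\le\max_j\phi_{1j}<r$, and $V^-/\Phi>1/r$.
\end{proof}

\begin{corollary}[Game of Kind]\label{cor:kind}
Number each team in order of increasing initial distance from the target. The defenders can guarantee $J>0$ if and only if
\[
\|a_k(0)\|>\nu\|d_k(0)\|\quad\text{for }k=1,\dots,N .
\]
Otherwise the radial attack guarantees $J=0$.
\end{corollary}
\begin{proof}
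We have $\phi_{ij}>0$ exactly when $\|a_i(0)\|>\nu\|d_j(0)\|$. If the condition holds, the identity assignment gives $\Phi>0$. If it fails at $k$, then $\phi_{ij}=0$ whenever $i\le k\le j$. Every injection uses such a pair, so $\Phi=0$. Now apply the two strategies from Theorem~\ref{thm:price}.
\end{proof}

\subsection{Existence and Computation of the Value}
\noindent To test whether the attackers can reach $K$, we replace each agent by a token on a lattice. The agents follow the tokens, in the spirit of control with a guide \cite{KS}. Identical tokens can be counted instead of listed, as in approximation schemes for scheduling \cite{HS}.

Two obstacles remain. Agents may start arbitrarily far away compared with the required accuracy, and attackers may stall indefinitely. We handle the first by letting distant agents enter a fixed board at prescribed times and places. We handle the second by confining each attacker token to a shrinking disk. Both restrictions cost little, because they can be imposed through $1$-Lipschitz maps that fix $K$.

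Fix $\eta\in(0,1/10]$, and set
\[
R=2/\eta,\qquad g=\nu\eta^3/2,\qquad\Lambda=(g/2)\mathbb Z^2 .
\]
Let $[x]$ be a nearest point of $\Lambda$ to $x$, with ties broken by a fixed rule. Then $\|[x]-x\|\le g/2$.

\textbf{Definition 1 (Tokens):} Consider an agent with initial position $z$ and top speed $s\in\{\nu,1\}$. If $\|z\|\le R$, put $n_0=0$ and $q=q'=z$. Otherwise put $e=z/\|z\|$ and
\[
n_0=\Bigl\lceil\frac{\|z\|-R}{s\eta}\Bigr\rceil,\quad q=z-sn_0\eta e,\quad q'=q-\eta e .
\]
We call $n_0$ the agent's \emph{entry round}. For $n\ge n_0$, put $\rho_n=R$ for a defender and $\rho_n=\max\{1,R-(n-n_0)g\}$ for an attacker. A \emph{legal token path} is a sequence $b_n\in\Lambda$, $n\ge n_0$, with
\[
b_{n_0}=[(1-\eta^2)q'],\quad\|b_n\|\le\rho_n,\quad\|b_{n+1}-b_n\|\le s\eta .
\]

A legal move always exists. A defender token can stand still. An attacker token can be projected onto the centered disk of radius $\rho_{n+1}-g/2$ and then rounded, which moves it by at most $2g\le\nu\eta$.

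\begin{lemma}\label{lem:token}
(a) An agent can \emph{follow} any legal token path. That is, it can move along a path $x$ with $\|x(n\eta)-b_n\|\le4\eta$ for all $n\ge n_0$, provided it knows $b_{n+1}$ at time $n\eta$.

(b) A token can \emph{track} any admissible path $x$ of the agent. That is, there are a legal token path and $1$-Lipschitz maps $\Pi_n:\mathbb R^2\to\mathbb R^2$ fixing every point of $K$, such that $b_n$ depends only on $x|_{[0,n\eta]}$ and
\[
\|b_n-\Pi_n(x(n\eta))\|\le3\eta\qquad(n\ge n_0).
\]
\end{lemma}
\begin{proof}
(a) The agent goes straight to $q$, arrives at time $n_0\eta$, and then copies the token's displacements. The offset remains $\|q-b_{n_0}\|\le\eta+\eta^2R+g/2\le4\eta$.

(b) Let $y=x(n_0\eta)$. We claim that
\begin{equation}\label{eq:dom}
\|q'-p\|\le\|y-p\|\quad\text{for all }p\in K .
\end{equation}
This is trivial if $n_0=0$. Otherwise let $m=\|q\|-p\cdot e$, so that $m\ge R-\eta-1\ge1/\eta$. The speed bound gives $y\cdot e\ge\|q\|$, hence $\|y-p\|\ge m$. Also $\|q'-p\|^2\le(m-\eta)^2+1\le m^2$. This proves \eqref{eq:dom}.

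We now use the mirror construction familiar from target guarding at equal speeds \cite{Isaacs}. If $y=q'$, let $f$ be the identity. Otherwise let $f$ fold the plane along the perpendicular bisector of $y$ and $q'$, fixing the closed half-plane that contains $q'$ and reflecting the other. Then $f$ is $1$-Lipschitz and $f(y)=q'$. By \eqref{eq:dom}, $f$ fixes $K$ pointwise.

Let $\Pi_n$ be $f$ followed by the nearest-point projection onto the centered disk of radius $\rho_n\ge1$, and define
\[
b_n=[(1-\eta^2)\Pi_n(x(n\eta))].
\]
This sequence starts at the prescribed point, and its error is at most $\eta^2R+g/2\le3\eta$. Moreover, $\|b_n\|\le(1-\eta^2)\rho_n+g/2\le\rho_n$. Finally, since $|\rho_{n+1}-\rho_n|\le g$ and $2g\le s\eta^3$,
\[
\|b_{n+1}-b_n\|\le(1-\eta^2)(s\eta+g)+g\le s\eta .\qedhere
\]
\end{proof}

\textbf{Definition 2 (Token Game):} Each round $n=0,1,\dots$ of the game $G_\eta$ has four steps, played with perfect information.
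\begin{enumerate}
\item The attackers move each of their tokens on the board by one legal step.
\item The defenders do the same.
\item The tokens with entry round $n$ are placed on the board.
\item The defenders pair the attacker tokens in $K$ with distinct defender tokens, each pair being at distance at most $7\eta$. The paired tokens are removed. If no such pairing exists, the attackers win.
\end{enumerate}
The defenders win when all $N$ attacker tokens have been removed.

An attacker token reaches $K$ at most $\lceil R/g\rceil$ rounds after entry. So $G_\eta$ is finite, and one team has a winning strategy.

\begin{lemma}\label{lem:reduction}
Suppose $\|a_i(0)\|\ge1$ for all $i$.

(a) If the attackers win $G_\eta$, they can guarantee $J\le1+4\eta$, in both the original and the interception-free game.

(b) If the defenders win $G_\eta$, then in the interception-free game they can capture all attackers in bounded time and guarantee $J\ge1-20\eta/(1-\nu)$.
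\end{lemma}
\begin{proof}
(a) The attackers simulate $G_\eta$ using a winning strategy. Each path $a_i$ follows its token as in Lemma~\ref{lem:token}(a), and continues to do so formally if $A_i$ is captured. If $D_j$ captures $A_i$, replace the path of $D_j$ from then on by $a_i$. The modified defender paths are $1$-Lipschitz, and the defender tokens track them as in Lemma~\ref{lem:token}(b). In step 4, each attacker token in $K$ is paired with the token of the defender that captured that attacker. Round $n$ can thus be completed at time $n\eta$, and it determines the attackers' motion until time $(n+1)\eta$.

Consider an attacker token at $p\in K$ in step 4 of round $n$. The point $x=a_i(n\eta)$ of its agent satisfies $\|x-p\|\le4\eta$. If $A_i$ has not been captured by time $n\eta$, then $J\le1+4\eta$, and all attackers stop.

Otherwise some $D_j$ has captured $A_i$, and the modified path of $D_j$ is at $x$. Its token has entered, because $\|d_j(0)\|-n\eta\le\|x\|\le R$. It has not been removed, because $D_j$ captures only once. With $\Pi_n$ denoting this defender's map, its token lies within
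\[
3\eta+\|\Pi_n(x)-\Pi_n(p)\|\le7\eta
\]
of $p$. Distinct attackers have distinct captors. Hence, if the first case never occurred, every pairing would be legal and the defenders would win the simulated play. This is impossible.

(b) The attacker tokens track the attackers, and the defenders answer with a winning strategy in $G_\eta$. Round $n$ is known at time $n\eta$. Each defender follows its token with a delay of one period, so at time $(n+1)\eta$ it is within $4\eta$ of the token's position in round $n$. If the tokens of $A_i$ and $D_j$ are paired in round $n$, then from time $(n+1)\eta$ the defender $D_j$ applies Lemma~\ref{lem:1v1} and captures $A_i$. No other captures are made. All this takes bounded time.

Fix such a pair and a round $m<n$. If the token of $A_i$ has not entered by round $m$, then $\|a_i(m\eta)\|>R$. If it has entered, it lies outside $K$ in round $m$. In that case either $a_i(m\eta)\notin K$, or $a_i(m\eta)$ is fixed by $\Pi_m$ and is within $3\eta$ of the token. So $\|a_i(m\eta)\|\ge1-3\eta$ in all cases. Together with $\|a_i(0)\|\ge1$, this gives
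\begin{equation}\label{eq:early}
\|a_i(t)\|\ge1-5\eta\quad\text{for }t\le(n+1)\eta .
\end{equation}

Let $a'$ and $d'$ be the positions of the pair at time $(n+1)\eta$, and let $x=\Pi_n(a_i(n\eta))$. Then $\|d'-x\|\le4\eta+7\eta+3\eta$. For $p\in K$, it follows that
\[
\|d'-p\|\le\|a_i(n\eta)-p\|+14\eta\le\|a'-p\|+15\eta .
\]
If also $p\in\cA(a',d')$, then $\|a'-p\|\le\nu\|d'-p\|$, and so $\|a'-p\|\le15\eta/(1-\nu)$. By \eqref{eq:early}, $\|p\|\ge1-20\eta/(1-\nu)$. This bound therefore holds on all of $\cA(a',d')$, where $A_i$ remains until capture.
\end{proof}

\begin{theorem}[Interception Does Not Change the Value]\label{thm:value}
For all $M\ge N$ and every initial state, the original game and the interception-free game both have a value, and the two values are equal.
\end{theorem}
\begin{proof}
Let $\underline V$ be the smaller of the two lower values and $\overline V$ the larger of the two upper values. Suppose $\underline V<\overline V$. After scaling space and time, we may assume $\underline V<1<\overline V$. Since $\overline V\le\min_i\|a_i(0)\|$, Lemma~\ref{lem:reduction} applies. Choose $\eta$ so small that
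\[
\underline V<1-20\eta/(1-\nu),\qquad 1+4\eta<\overline V .
\]
An attacker win in $G_\eta$ contradicts Lemma~\ref{lem:reduction}(a). A defender win contradicts Lemmas~\ref{lem:reduction}(b) and~\ref{lem:transfer}. Hence $\underline V=\overline V$.
\end{proof}

Below, running time counts arithmetic operations, comparisons, square roots and roundings.

\begin{theorem}[Approximation Scheme]\label{thm:ptas}
Fix $\nu,\varepsilon\in(0,1)$. Given an initial state with $M\ge N$, one can compute numbers $V_1,V_2$ with
\[
V_1\le V\le V_2\le(1+\varepsilon)V_1
\]
in time polynomial in $M$, with a bound independent of the initial positions. The computation also yields finite descriptions of a defender strategy guaranteeing $J\ge V_1$ and an attacker strategy guaranteeing $J\le V_2$.
\end{theorem}
\begin{proof}
Put $\eta=\varepsilon(1-\nu)/60$. We first solve $G_\eta$. The \emph{type} of a token consists of its team, its position and, for an attacker, the number of rounds since entry. The number of types is
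\[
Q=O\bigl((R/g)^3\bigr)=O(\nu^{-3}\eta^{-12}).
\]
Tokens of equal type are interchangeable. At a given step of a given round, the state is therefore one of at most $(M+1)^Q$ vectors of counts. A team move or a pairing is described by a $Q\times Q$ table with entries in $\{0,\dots,M\}$. One round of backward induction thus costs $(M+1)^{O(Q^2)}$ operations.

Call a round \emph{busy} if a token enters in it, or if it is one of the $\lceil R/g\rceil$ rounds after the entry of an attacker token. There are $O(MQ)$ busy rounds. In all other rounds the board holds no attacker token. A defender token may stand still, so any lattice point that it can reach at all can be reached in exactly $Q$ rounds. Each run of non-busy rounds can therefore be cut to length at most $Q$ without changing the reachable states. This leaves $O(MQ^2)$ rounds. Backward induction finds the winner and a table of winning moves in time $(M+1)^{O(Q^2)}$.

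Now compute $\Phi$. If $\Phi=0$, return $V_1=V_2=0$ and the radial attack. Otherwise consider the levels $r_k=(1+\eta)^k\Phi$, $k\ge0$. Call $r_k$ \emph{breached} if some $\|a_i(0)\|<r_k$, or if the attackers win $G_\eta$ for the initial state divided by $r_k$. Put $\zeta=21\eta/(1-\nu)$. At a breached level the attackers guarantee $J\le(1+4\eta)r_k$, by standing still or by Lemma~\ref{lem:reduction}(a). At any other level the defenders guarantee $J\ge(1-\zeta)r_k$, by Lemmas~\ref{lem:reduction}(b) and~\ref{lem:transfer}.

Since $V\le\kappa\Phi$, there is a first breached level $r_k$, and $k$ is bounded in terms of $\nu$ and $\varepsilon$. Return
\[
V_1=\frac{(1-\zeta)r_k}{1+\eta},\qquad V_2=(1+4\eta)r_k .
\]
The defenders guarantee $V_1$ by using level $r_{k-1}$, or by Theorem~\ref{thm:price} if $k=0$. Finally, $V_1/V_2\ge1-\zeta-5\eta\ge1-\varepsilon/2\ge1/(1+\varepsilon)$.
\end{proof}

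\begin{remark}
The exponent is far too large for practical use. The theorem shows that, at fixed accuracy, exponential growth in the number of agents is not inherent in this game. For applications, Theorem~\ref{thm:price} gives an interval for $V$ at the cost of one assignment problem.
\end{remark}

\subsection{States That Cannot Be Decomposed}
\noindent One might hope to approach $V$ more simply, by using 2v2, 3v3 or larger subgames in place of 1v1 games. We show that this fails.

\textbf{Definition 3 (Decomposition):} A \emph{decomposition} is a partition of the agents, fixed at time zero, into at least two nonempty groups. Its payoff is the smallest value among the games played by the groups in isolation. A group with no attackers has value $+\infty$, and a group with more attackers than defenders has value $0$.

We construct a relay in which one spare defender is passed from each engagement to the next. It is related to the implicit assignments and sequential paired defense used on a perimeter in \cite{Shishika}. The essential point here is a margin that does not deteriorate with the length of the relay. Set
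\[
\beta=\frac{\nu}{\sqrt2},\qquad\alpha=\sqrt{1-\beta^2},\qquad\theta=\frac{\nu^2(1-\nu)}{100},
\]
and note that $\alpha>\beta$.

\begin{lemma}\label{lem:margin}
Let $p,v,w$ be unit vectors with $w-\nu v=\lambda p$ and $\lambda>0$. Let $2\le(1-\nu)\sigma\le5$, and put
\[
d=p+\sigma v,\qquad a^*=p+\nu\sigma w .
\]
If $(a-a^*)\cdot w\ge0$ and $\|a-a^*\|\ge\beta$, then $\phi(a,d)\ge1+\theta$.
\end{lemma}
\begin{proof}
We have $\lambda=\|w-\nu v\|=\|\nu w-v\|\in[1-\nu,2]$. Hence $\ell\triangleq\|a^*-d\|=\sigma\lambda$ lies in $[2,2\sigma]$. Substitution gives
\begin{gather*}
F_1(a^*,d)=2\nu\sigma\bigl(p\cdot(w-\nu v)-\lambda\bigr)=0,\\
a^*-\nu\,\frac{a^*-d}{\ell}=\Bigl(\nu\sigma+\frac{1-\nu^2}{\lambda}\Bigr)w .
\end{gather*}
Put $u=a-a^*$ and $m=\|u\|$. Then
\[
\|a-d\|\le\frac{\|a-d\|^2+\ell^2}{2\ell}=\ell+\frac{u\cdot(a^*-d)}{\ell}+\frac{m^2}{2\ell}.
\]
Inserting this in \eqref{eq:F} and using $u\cdot w\ge0$, we obtain
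\[
F_1(a,d)\ge(1-\nu/\ell)m^2\ge m^2/2 .
\]
Since $\|a-d\|\le2\sigma+m$, $m\ge\beta$ and $\beta<1$,
\begin{align*}
F_1(a,d)-F_{1+\theta}(a,d)&\le\theta(4\sigma+2m+3)\\
&\le\theta(4\sigma+5)m^2/\beta^2\le m^2/2 .
\end{align*}
Thus $F_{1+\theta}(a,d)\ge0$.
\end{proof}

\begin{theorem}[Indecomposable States]\label{thm:relay}
For every $\nu\in(0,1)$ and $N\ge2$, there is an $N$-vs-$N$ initial state with $V\ge1+\theta$ in which every decomposition has payoff at most $1+\theta/3$. In particular, every decomposition loses a factor of at least $1+\nu^2(1-\nu)/200$.
\end{theorem}
\begin{proof}
\emph{Construction.} For odd $k$, define the unit vectors
\begin{gather*}
w_k=(1,0),\quad p_k=(\alpha,\beta),\quad q_k=(\alpha,-\beta),\\
v_k=(\alpha+\beta,\ \beta-\alpha)/\sqrt2 .
\end{gather*}
For even $k$, exchange the two coordinates. Direct calculation gives
\begin{equation}\label{eq:geo}
\begin{gathered}
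p_k\cdot w_k=q_k\cdot w_k=\alpha,\qquad\|p_k-q_k\|=2\beta,\\
p_k\cdot v_k=1/\sqrt2,\qquad p_k-\sqrt2\,v_k=q_{k+1},\\
w_k-\nu v_k=(\alpha-\beta)p_k,\\
w_k-\nu v_{k-1}=(\alpha+\beta)q_k .
\end{gathered}
\end{equation}
Let $\tau=5/(1-\nu)$ and $t_k=L+k\sqrt2$, where $L\ge\tau$ will be chosen large. Number the defenders from zero, and set
\begin{align*}
d_k(0)&=p_k+t_kv_k,&&0\le k\le N-1,\\
a_k(0)&=(\alpha+\nu t_k)w_k,&&1\le k\le N-1 .
\end{align*}
Once $L$ is fixed, the last attacker $A_N$ is placed sufficiently far away.

\emph{The whole team secures $1+\theta$.} By Lemma~\ref{lem:transfer}, it suffices to work in the interception-free game. Until it is assigned, $D_k$ moves along $p_k+(t_k-t)v_k$. Once assigned, it applies Lemma~\ref{lem:1v1}. For $k\le N-1$, a defender is assigned to $A_k$ at time $t_k-\tau$. Up to and including that time, the position $a$ of $A_k$ satisfies
\begin{equation}\label{eq:half}
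a\cdot w_k\ge\alpha+\nu\tau>1+\theta .
\end{equation}
At that time the defenders $D_k$, $D_{k-1}$ and $D_{k-2}$, if present and unassigned, are respectively at
\[
p_k+\tau v_k,\quad q_k+\tau v_{k-1},\quad p_k+(\tau-2\sqrt2)v_k .
\]

We maintain the following invariant. Just before the assignment for $A_k$, the unassigned defenders are $D_k,\dots,D_{N-1}$ and one spare, which is $D_{k-1}$ or $D_{k-2}$. This holds for $k=1$.

Suppose the spare is $D_{k-1}$. The points $p_k+\nu\tau w_k$ and $q_k+\nu\tau w_k$ are $2\beta$ apart, so $a$ is at distance at least $\beta$ from one of them. By \eqref{eq:geo} and \eqref{eq:half}, Lemma~\ref{lem:margin} applies with $\sigma=\tau$ to $D_k$ or to $D_{k-1}$, respectively. Assign that defender. The other becomes the spare.

Suppose the spare is $D_{k-2}$. Take $\sigma=\tau-2\sqrt2\ge2/(1-\nu)$ and $a^*=p_k+\nu\sigma w_k$. Then $(a-a^*)\cdot w_k\ge2\sqrt2\,\nu>\beta$, so Lemma~\ref{lem:margin} applies to $D_{k-2}$. Assign it, and let $D_k$ become the spare.

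In both cases the invariant persists, and the assigned pair has $\phi\ge1+\theta$. The final spare is assigned to $A_N$. By \eqref{eq:far}, that pair also has $\phi\ge1+\theta$ if $A_N$ starts far enough away. Hence $V\ge1+\theta$.

\emph{Each attacker has two threats.} Put $\varepsilon=\theta/3$, $P_k=(1+\varepsilon)p_k$ and $Q_k=(1+\varepsilon)q_k$. For $k\le N-1$, the time by which $A_k$ can precede $D_j$ at a fixed point $x$ is $\|d_j(0)-x\|-\|a_k(0)-x\|/\nu$. As $L\to\infty$, this tends to
\[
(j-k)\sqrt2+(p_j-x)\cdot v_j+(x\cdot w_k-\alpha)/\nu .
\]
By \eqref{eq:geo}, the limit is
\begin{itemize}
\item at least $\sqrt2+1/\sqrt2-(1+\varepsilon)$ if $j>k$ and $x\in\{P_k,Q_k\}$;
\item equal to $\varepsilon(\alpha-\beta)/\nu$ if $j=k$ and $x=P_k$;
\item equal to $\varepsilon(\alpha+\beta)/\nu$ if $j=k-1$ and $x=Q_k$.
\end{itemize}
These numbers are positive. Fix $L$ so large that all the corresponding leads are positive. A defender that can meet an attacker on its straight, full-speed run to $x$ can also reach $x$ no later than that attacker. Consequently:
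\begin{itemize}
\item[(P)] a run of $A_k$ to $P_k$ can be stopped only by a defender $D_j$ with $j\le k-1$;
\item[(Q)] a run of $A_k$ to $Q_k$ can be stopped only by a defender $D_j$ with $j\le k-2$ or $j=k$.
\end{itemize}

\emph{Every decomposition fails.} Suppose that all groups of a decomposition have value greater than $1+\varepsilon$. Let $S$ be the group of $D_0$. Assume inductively that $S$ contains $D_0,\dots,D_{k-1}$ and $A_1,\dots,A_{k-1}$, where $1\le k\le N-1$.

If $A_k\notin S$, then by (P) no defender in its group can keep it from $P_k$. So $A_k\in S$. If $D_k\notin S$, send $A_i$ to $P_i$ for each $i<k$, and send $A_k$ to $Q_k$. By (P) and (Q), only the $k-1$ defenders $D_0,\dots,D_{k-2}$ can stop any of these $k$ attackers. One attacker therefore arrives, and $S$ has value at most $1+\varepsilon$. So $D_k\in S$ as well.

By induction, $S$ contains all the defenders. Any other group consists of attackers alone and has value $0$, a contradiction. The last assertion follows from $(1+\theta)/(1+\theta/3)\ge1+\theta/2$.
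\end{proof}

\section{Examples}
\noindent Both examples are 2v2 games with $\nu=2/3$, for which $\kappa\approx1.342$.

\subsection{Example 1 The Assignment Payoff Is the Value}
\noindent Take the initial state of \cite{Das}: $a_1=(-0.9,0.7)$, $a_2=(-1.2,0.4)$, $d_1=(-1.5,0.7)$ and $d_2=(-1.7,0.3)$. Then $\phi_{11}\approx0.0963$, $\phi_{22}\approx0.321$ and $\phi_{12}=0$, so $\Phi=\phi_{11}$. As shown in \cite{Das}, a sacrifice by $A_2$ achieves $J=0$ against the nominal defenders.

The point of $\cA(a_1,d_1)$ nearest the target is $x_B\approx(-0.0496,0.0826)$. It also lies in $\cA(a_1,d_2)$, since $\|x_B-a_1\|\approx1.051$ and $\nu\|x_B-d_2\|\approx1.110$. Hence $A_1$ can reach $x_B$ against any defense, and $V\le\Phi$. By Theorem~\ref{thm:price},
\[
V=\Phi\approx0.0963 .
\]
The sacrifice defeats the nominal steering law, but defenders that avoid interception win from this state.

\subsection{Example 2 Postponing the Assignment Pays}
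\noindent Take \eqref{eq:sharp} with $L=6$, so that $a_1=(5,0)$ and $d_{1,2}=(5,\pm2\sqrt5)$, and let $a_2=(-25,0)$. From \eqref{eq:F}, $\Phi\approx0.782$. In the joint pursuit of Theorem~\ref{thm:price}, $A_1$ is captured by time $6\sqrt5$. At that capture, \eqref{eq:far} gives $\phi>1$ for $A_2$ and the remaining defender, so $V\ge1$. Since $A_1$ can reach $(1,0)$ no later than either defender, $V=1$. The value exceeds the assignment payoff by about $28\%$.

\section{Conclusion}
\noindent In planar target defense with point capture and faster defenders, sacrificial roles do not lower the value. The whole error of 1v1 decomposition comes from cooperation among the defenders, and its worst-case size is exactly the factor $1/\sqrt{1-\nu^2}$. Fixed partitions into larger groups cannot remove this error, whereas the token game approximates the value to any fixed accuracy in polynomial time. We have not given a closed form for $V$, and we do not claim that exactly optimal strategies exist. The avoidance argument relies on point capture and on every defender being faster than every attacker. Determining the worth of a sacrifice without these assumptions, and finding a practical approximation scheme, are natural next steps.

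\begin{thebibliography}{99}
\bibitem{Isaacs} R.~Isaacs, \emph{Differential Games}. Wiley, 1965.

\bibitem{Petrosyan} L.~A. Petrosyan, \emph{Differential Games of Pursuit}. World Scientific, 1993.

\bibitem{Dorothy} M.~Dorothy, D.~Maity, D.~Shishika, and A.~Von~Moll, ``One Apollonius circle is enough for many pursuit-evasion games,'' \emph{Automatica}, vol.~163, Art. no. 111587, 2024.

\bibitem{Chen} M.~Chen, Z.~Zhou, and C.~J. Tomlin, ``Multiplayer reach-avoid games via pairwise outcomes,'' \emph{IEEE Trans. on Automatic Control}, vol.~62, no.~3, 2017.

\bibitem{Garcia} E.~Garcia, D.~W. Casbeer, A.~Von~Moll, and M.~Pachter, ``Multiple pursuer multiple evader differential games,'' \emph{IEEE Trans. on Automatic Control}, vol.~66, no.~5, pp. 2345--2350, 2021; arXiv:1911.03806.

\bibitem{Agasti} A.~Agasti, P.~V. Reddy, and B.~Bhikkaji, ``Optimal role assignment for multiplayer reach-avoid differential games in 3D space,'' arXiv:2303.07885, 2023.

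\bibitem{Yan} R.~Yan, X.~Duan, Z.~Shi, Y.~Zhong, and F.~Bullo, ``Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games,'' \emph{Automatica}, vol.~140, 2022; arXiv:1909.11881.

\bibitem{Helly} ``Helly numbers of reach-avoid games,'' arXiv:2612.25999, 2026.

\bibitem{Shishika} D.~Shishika, J.~Paulos, and V.~Kumar, ``Cooperative team strategies for multi-player perimeter-defense games,'' \emph{IEEE Robotics and Automation Letters}, vol.~5, no.~2, 2020; arXiv:1912.04342.

\bibitem{Das} G.~Das, V.~Rostobaya, J.~Berneburg, Z.~I. Bell, M.~Dorothy, and D.~Shishika, ``Heterogeneous roles against assignment based policies in two vs two target defense game,'' arXiv:2409.09302, 2024.

\bibitem{EK} R.~J. Elliott and N.~J. Kalton, \emph{The Existence of Value in Differential Games}, Memoirs of the American Mathematical Society, no.~126, 1972.

\bibitem{Burkard} R.~Burkard, M.~Dell'Amico, and S.~Martello, \emph{Assignment Problems}, revised reprint. SIAM, 2012.

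\bibitem{Chernousko} F.~L. Chernous'ko, ``A problem of evasion from many pursuers,'' \emph{Journal of Applied Mathematics and Mechanics}, vol.~40, no.~1, 1976.

\bibitem{Abrahamsen} M.~Abrahamsen, J.~Holm, E.~Rotenberg, and C.~Wulff-Nilsen, ``Escaping an infinitude of lions,'' \emph{American Mathematical Monthly}, vol.~127, 2020; arXiv:2012.11181.

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{HS} D.~S. Hochbaum and D.~B. Shmoys, ``Using dual approximation algorithms for scheduling problems: Theoretical and practical results,'' \emph{Journal of the ACM}, vol.~34, no.~1, 1987.
\end{thebibliography}

\end{document}
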